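\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\XX}{\mathbb X}
\newcommand{\BB}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\dTV}{\mathrm d_{TV}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dom}{dom}

\title{Sharp Poisson approximation for edge counts in high-dimensional random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
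\noindent Join two points of a stationary Poisson process in $\RR^d$ if their distance is at most $\delta_d$, and count the edges with midpoint in the unit ball. We determine, up to absolute constants, the total variation distance between this count and the Poisson law with the same mean, for all $d\ge2$, all intensities and all $\delta_d$. We also find all limit laws of the unnormalized count as $d\to\infty$. If its mean tends to $\theta\in(0,\infty)$, the Poisson limit with parameter $\theta$, which Grygierek obtained for $\delta_d=1/d$, holds if and only if $d^{1/4}|\delta_d-2|\to\infty$. The proofs rest on a two-sided estimate for Poisson $U$-statistics with $\{0,1\}$-valued kernels and finite mean, with constants depending only on the order. We also sharpen Grygierek's second-order Poincar\'e inequality for $\NN_0$-valued Poisson functionals.
\end{abstract}

\section{Introduction and main results}

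Let $\eta_d$ be a stationary Poisson process in $\RR^d$, $d\ge2$, with intensity $\lambda_d>0$. Given $\delta_d>0$, the random geometric graph on $\eta_d$ has an edge between any two points at distance at most $\delta_d$. We study the number $\cE_d$ of edges whose midpoint lies in the unit ball $\BB^d$.

For $\delta_d=1/d$ and $d\to\infty$, Grygierek and Th\"ale \cite{GT} proved a central limit theorem when $\E\cE_d\to\infty$. Grygierek \cite{Gry} proved a quantitative Poisson limit theorem when $\E\cE_d$ has a finite positive limit, and derived it from an inequality for general Poisson functionals. We strengthen the general inequality, and we replace the limit theorem by a description that covers all $\lambda_d$ and $\delta_d$.

Throughout, $\cP(\theta)$ is a Poisson random variable with mean $\theta\ge0$, and $N$ is a standard Gaussian random variable with distribution function $\Phi$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants are absolute unless stated otherwise.

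\subsection{Poisson approximation for $\NN_0$-valued Poisson functionals}

Let $\eta$ be a Poisson process on a Borel space $\XX$ with $\sigma$-finite non-atomic intensity measure $\mu$. The difference operators $D$ and $D^2$ are recalled in Section \ref{sec:prelim}. Building on \cite{Pec,LPS}, it is shown in \cite{Gry} that an $\NN_0$-valued $F\in\dom D$ satisfies
\begin{equation}\label{eq:old}
\dTV(F,\cP(\theta))\le C_\theta\big(2\sqrt{\gamma_1}+\sqrt{\gamma_2}+\gamma_{3,P}+|\E F-\theta|+|\V F-\theta|\big),
\end{equation}
where $C_\theta$ depends only on $\theta>0$ and
\begin{gather*}
\gamma_1=\int\Big(\int\|D^2_{x,y}F\|_4\|D_xF\|_4\,\mu(\dd x)\Big)^2\mu(\dd y),\qquad
\gamma_2=\int\Big(\int\|D^2_{x,y}F\|_4^2\,\mu(\dd x)\Big)^2\mu(\dd y),\\
\gamma_{3,P}=\int\|D_xF(D_xF-1)\|_2\|D_xF\|_2\,\mu(\dd x).
\end{gather*}
In many Poisson regimes the probability $p(y):=\PP(D_yF\ne0)$ is small. To use this, we measure a Poisson functional $Z$ by the seminorms
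\[
\|Z\|_{[p]}:=\sup\big\{(\E[WZ^2])^{1/2}:\ W=w(\eta)\in[0,1],\ \E W\le p\big\},\qquad p\in[0,1],
\]
and we set
\begin{align*}
\beta_1&:=\iint\|D^2_{x,y}F\|_{[p(y)]}\big(3\|D_xF\|_{[p(y)]}+\|D^2_{x,y}F\|_{[p(y)]}\big)\,\mu(\dd x)\mu(\dd y),\\
\beta_2&:=\int\E[D_xF(D_xF-1)]\,\mu(\dd x).
\end{align*}

\begin{theorem}[Poisson approximation]\label{thm:general}
Let $F\in\dom D$ be $\NN_0$-valued with $\theta=\E F>0$. Then
\[
\dTV(F,\cP(\theta))\le\frac{1-e^{-\theta}}{\theta}\Big(\min\big\{\beta_1,\,2\sqrt{\gamma_1}+\sqrt{\gamma_2}\big\}+2\beta_2+|\V F-\theta|\Big).
\]
\end{theorem}

Since $D_xF$ is an integer, $\beta_2\le\gamma_{3,P}$. Together with $\dTV(\cP(\theta),\cP(\theta'))\le|\theta-\theta'|$, the theorem therefore contains \eqref{eq:old}. For edge counts with fixed mean it squares the rate given by \eqref{eq:old}, see Remark \ref{rem:square}. The gain comes from integrating by parts twice, an idea used for Gaussian limits in \cite{NP}. The recent four-moment bounds of Zheng \cite{Zhe}, which concern finite chaos expansions, also contain square roots.

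For $U$-statistics we can identify the true size of the error. Let $k\ge2$, let $h:\XX^k\to\{0,1\}$ be symmetric and measurable, and put
\[
F=\frac1{k!}\sum_{\mathbf x\in\eta^k_{\ne}}h(\mathbf x),\qquad
A_j(\mathbf x)=\frac1{(k-j)!}\int h(\mathbf x,\mathbf y)\,\mu^{k-j}(\dd\mathbf y),\quad\mathbf x\in\XX^j.
\]
For $t\ge0$ define
\[
\rho(t):=\sum_{j=1}^{k-1}\frac1{j!}\int\min\{tA_j,(tA_j)^2\}\,\dd\mu^j .
\]

\begin{theorem}[Two-sided bound]\label{thm:U}
There is $c_k>0$, depending only on $k$, such that every such $F$ with $\theta=\E F\in(0,\infty)$ satisfies, with $\sigma=\sqrt{1+\theta}$,
\[
c_k\min\{1,\rho(1/\sigma)\}\le\dTV(F,\cP(\theta))\le3\rho(1/\sigma).
\]
\end{theorem}

The best earlier estimate known to us is an upper bound of order
\begin{equation}\label{eq:known}
\sigma^{-2}\sum_{j=1}^{k-1}\int A_j^2\,\dd\mu^j,
\end{equation}
see Schulte and Th\"ale \cite{ST}, Penrose \cite[Section 8]{Pen}, Pianoforte and Schulte \cite[Theorem 3.3]{PS}, and the related Wasserstein bound in \cite[Theorem 7.1]{DST}. Our upper bound is a truncated form of the size-bias argument in \cite{Pen,PS}. The main point of Theorem \ref{thm:U} is the matching lower bound, which is uniform in $\theta$ and needs no second moment.

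For independent indicators a two-sided bound is due to Barbour and Hall \cite{BH}. Lower bounds for dependent indicators that involve higher moments can be found in \cite[Chapter 3]{BHJ}. For Bernoulli quadratic forms with bounded mean, Bhattacharya, Mukherjee and Mukherjee \cite{BMM} characterized Poisson convergence, without rates, by truncated second moments.

\subsection{Poisson fluctuations for edge counts at every distance parameter}

Let $\kappa_d$ be the volume of $\BB^d$. The mean of the edge count is
\[
\theta_d:=\E\cE_d=\tfrac12\kappa_d^2\lambda_d^2\delta_d^d .
\]
For $\delta_d=1/d$ and $\theta_d\to\theta\in(0,\infty)$, the result of \cite{Gry} is
\[
\dTV(\cE_d,\cP(\theta))=O\big((\kappa_d\lambda_d\delta_d^d)^{1/2}+|\theta_d-\theta|\big).
\]
The square root can already be removed by \eqref{eq:known}. To state the exact order for all parameters, put
\begin{equation}\label{eq:par}
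s:=\frac{4\delta_d}{4+\delta_d^2}\in(0,1],\qquad t_*:=\frac{s}{2+\sqrt{4-3s^2}},\qquad q(t):=\frac{s(1-t^2)}{1-st}.
\end{equation}
With $\nu:=\sqrt{\theta_d/(1+\theta_d)}$, let
\begin{equation}\label{eq:tau}
\alpha(t):=\frac{\nu\,q(t)^{d/2}}{1+s\sqrt d},\qquad \tau:=\max\{t\in[0,t_*]:\alpha(t)\le1\}.
\end{equation}

\begin{theorem}[Exact rate]\label{thm:rate}
For all $d\ge2$, $\lambda_d>0$ and $\delta_d>0$,
\[
\dTV(\cE_d,\cP(\theta_d))\asymp\min\bigg\{1,\ \frac{\theta_d}{\sqrt{1+\theta_d}}\cdot\frac{\alpha(\tau)\,(1-\tau^2)^{d/2}}{1+\sqrt d\,\min\{\tau,t_*-\tau\}}\bigg\}.
\]
\end{theorem}

The rate changes form at $\delta_\pm:=(19\pm\sqrt{105})/8$, that is, at about $1.09$ and $3.66$.

\begin{corollary}\label{cor:rate}
\textup{(a)} If $\delta_d\le d^{-1/2}$, in particular if $\delta_d=1/d$, then
\[
\dTV(\cE_d,\cP(\theta_d))\asymp\min\Big\{1,\frac{\theta_d}{1+\theta_d}\,\kappa_d\lambda_d\delta_d^d\Big\}.
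\]
\textup{(b)} Let $\delta_d=\delta\ne2$ be fixed and $\theta_d\to\theta\in(0,\infty)$. For large $d$, with constants depending on $\delta$ and $\theta$,
\[
\dTV(\cE_d,\cP(\theta_d))\asymp
\begin{cases}
d^{-1/2}\big(4t_*(1-t_*^2)\big)^{d/2},&\delta\notin(\delta_-,\delta_+),\\[2pt]
d^{-1/(2-4t_0)}(1-t_0^2)^{d/2},&\delta\in(\delta_-,\delta_+),
\end{cases}
\]
where $t_0=\frac12\big(1-\sqrt{5-4/s}\big)$.
\end{corollary}

\begin{remark}\label{rem:var}
For $\delta\in[5/4,16/5]$ and $\theta_d\to\theta\in(0,\infty)$, the variance of $\cE_d$ grows exponentially in $d$, see \eqref{eq:var}. Both \eqref{eq:old} and \eqref{eq:known} then diverge. Yet the true error is exponentially small unless $\delta=2$.
\end{remark}

Near $\delta=2$ the mean no longer determines the limit. It has to be replaced by
\[
\theta_d^*:=\theta_d\,\PP(|N|\le x_d),\qquad x_d:=\frac{\log(2\theta_d)+d\log(1/s)}{s\sqrt d}.
\]

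\begin{theorem}[All limit laws]\label{thm:limit}
Let $(\lambda_d)$ and $(\delta_d)$ be arbitrary positive sequences. Then $\cE_d$ converges in distribution as $d\to\infty$ if and only if $\theta_d^*$ converges to some $\theta^*\in[0,\infty)$, and in that case the limit is $\cP(\theta^*)$. Moreover, $\cE_d\to\infty$ in probability if and only if $\theta_d^*\to\infty$.
\end{theorem}

\begin{corollary}\label{cor:limit}
Let $\theta_d\to\theta\in(0,\infty)$. If $d^{1/4}|\delta_d-2|\to c\in[0,\infty]$, then
\[
\cE_d\overset{D}{\longrightarrow}\cP\big(\theta\,\PP(|N|\le c^2/8)\big).
\]
In particular, $\cE_d\overset{D}{\to}\cP(\theta)$ if and only if $d^{1/4}|\delta_d-2|\to\infty$.
\end{corollary}

\begin{remark}
For $\delta_d=2$ and bounded mean, $\cE_d\to0$ in probability. By Theorem \ref{thm:limit}, the limit $\cP(\theta)$ appears instead when the mean diverges like $\theta\sqrt{2\pi d}/\log d$.
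\end{remark}

Section \ref{sec:prelim} collects the results that we quote, and Section \ref{sec:general} proves Theorem \ref{thm:general}. Theorem \ref{thm:U} is proved in Section \ref{sec:U} and applied to edge counts in Section \ref{sec:edge}.

\section{Preliminaries}\label{sec:prelim}

We write $\Lambda_d$ for Lebesgue measure and $\BB^d_r(z)$ for the closed ball with centre $z$ and radius $r$. For $\NN_0$-valued random variables, $\dTV(X,Y)=\sup_{B\subseteq\NN_0}|\PP(X\in B)-\PP(Y\in B)|$.

\subsection{Poisson functionals and the Chen--Stein method}

We identify $\eta$ with its support. For $F=f(\eta)$ let $D_xF=f(\eta\cup\{x\})-f(\eta)$ and $D^2_{x,y}F=D_yD_xF$. We write $F\in\dom D$ if $\E F^2+\E\int(D_xF)^2\mu(\dd x)<\infty$.

Symmetric functions of $j$ points are viewed as functions of $j$-element sets, and $\int_j\cdots\dd T$ denotes integration with respect to $\mu^j/j!$. The Mecke formula \cite[Chapter 4]{LP} states that, for measurable $u\ge0$,
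\[
\E\sum_{T\subseteq\eta,\,|T|=j}u(T,\eta)=\int_j\E\,u(T,\eta\cup T)\,\dd T .
\]
The Harris--FKG inequality \cite[Chapter 20]{LP} states that two bounded decreasing functionals of $\eta$ have non-negative covariance.

Let $\Delta g(i)=g(i+1)-g(i)$. Every bounded $g$ satisfies $\E[\theta g(\cP(\theta)+1)-\cP(\theta)g(\cP(\theta))]=0$. For $B\subseteq\NN_0$, the Stein equation
\begin{equation}\label{eq:stein}
\theta g(i+1)-ig(i)=\ind_B(i)-\PP(\cP(\theta)\in B),\qquad i\in\NN_0,
\end{equation}
has a solution with
\begin{equation}\label{eq:factors}
\|g\|_\infty\le\min\{1,\theta^{-1/2}\},\qquad\|\Delta g\|_\infty\le(1-e^{-\theta})/\theta,
\end{equation}
see \cite{BHJ}. Here we take $g(0)=g(1)$.

\subsection{Mehler's formula and a covariance identity}

For $u\in[0,1]$ let $\eta^{(u)}$ be the $u$-thinning of $\eta$, and let $\eta'$ be an independent Poisson process with intensity measure $(1-u)\mu$. Put $P_uF=\E[f(\eta^{(u)}\cup\eta')\mid\eta]$. This Markov operator preserves expectations. It is symmetric because $\E[ZP_uG]=\E\big[\E[Z|\eta^{(u)}]\,\E[G|\eta^{(u)}]\big]$.

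By \cite[Chapter 20]{LP} we have $D_yP_u=uP_uD_y$ and
\begin{equation}\label{eq:cov}
\Cov(Z,G)=\int\!\!\int_0^1\E[D_yZ\,P_uD_yG]\,\dd u\,\mu(\dd y),
\end{equation}
provided that each of $Z$ and $G$ is bounded or lies in $\dom D$. For $F\in\dom D$ put
\[
H_x:=\int_0^1P_uD_xF\,\dd u,\qquad\Gamma:=\int D_xF\,H_x\,\mu(\dd x),
\]
so that $\E\Gamma=\V F$. By Mehler's formula, $H_x$ is the quantity $-D_xL^{-1}F$ of \cite{LPS}, and \cite[Section 4]{LPS} gives
\begin{equation}\label{eq:LPS}
\E(\Gamma-\V F)^2\le4\gamma_1+\gamma_2 .
\end{equation}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $g$ solve \eqref{eq:stein}. Put $c=(1-e^{-\theta})/\theta$ and $R_x=D_xg(F)-\Delta g(F)D_xF$. By \eqref{eq:cov},
\begin{align*}
\PP(F\in B)-\PP(\cP(\theta)\in B)&=\theta\,\E\Delta g(F)-\Cov(g(F),F)\\
&=(\theta-\V F)\E\Delta g(F)-\Cov(\Gamma,\Delta g(F))-\int\E[R_xH_x]\,\mu(\dd x).
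\end{align*}
The first term has modulus at most $c|\V F-\theta|$.

For the last term, let $\ell(z)$ be the distance from $z$ to $[0,1]$. Telescoping gives $|R_x|\le2c\,\ell(D_xF)$. Also $|H_x|\le1+\ell(H_x)$, and $\|\ell(H_x)\|_2\le\|\ell(D_xF)\|_2$ by Jensen's inequality. Since $\ell(j)+\ell(j)^2=j(j-1)$ for integers $j$, the Cauchy--Schwarz inequality yields
\[
\E|R_xH_x|\le2c\,\E[D_xF(D_xF-1)].
\]
So the last term has modulus at most $2c\beta_2$.

By \eqref{eq:LPS}, the middle term has modulus at most $c(2\sqrt{\gamma_1}+\sqrt{\gamma_2})$. It remains to bound it by $c\beta_1$. We have $|D_y\Delta g(F)|\le2c\,\ind\{D_yF\ne0\}$. The functional
\[
W_y:=\int_0^1P_u\ind\{D_yF\ne0\}\,\dd u
\]
takes values in $[0,1]$ and has mean $p(y)$. Apply \eqref{eq:cov} to $\Delta g(F)$ and to the integrable variable $D_xF\,H_x$ truncated at $\pm n$. Truncation does not increase differences, so letting $n\to\infty$ and integrating over $x$ gives
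\begin{equation}\label{eq:second}
|\Cov(\Gamma,\Delta g(F))|\le2c\iint\E\big[W_y\,|D_y(D_xF\,H_x)|\big]\,\mu(\dd x)\mu(\dd y).
\end{equation}
Each $P_u$ is a contraction for $\|\cdot\|_{[p]}$, since $\E[W(P_uZ)^2]\le\E[WP_u(Z^2)]=\E[(P_uW)Z^2]$. As $D_yH_x=\int_0^1uP_uD^2_{x,y}F\,\dd u$, it follows that
\[
\|H_x\|_{[p]}\le\|D_xF\|_{[p]},\qquad\|D_yH_x\|_{[p]}\le\tfrac12\|D^2_{x,y}F\|_{[p]}.
\]
Now insert the product rule
\[
D_y(D_xF\,H_x)=D^2_{x,y}F\,H_x+D_xF\,D_yH_x+D^2_{x,y}F\,D_yH_x
\]
into \eqref{eq:second}, and use $\E[W_y|ZZ'|]\le\|Z\|_{[p(y)]}\|Z'\|_{[p(y)]}$ on each term. The result is $c\beta_1$.
\end{proof}

\begin{remark}\label{rem:square}
Let $F$ be as in Theorem \ref{thm:U} with $k=2$ and $A:=A_1\in L^2(\mu)$. Then $D_xF$ is Poisson with mean $A(x)$, and $D^2_{x,y}F=h(x,y)$. Hence $\gamma_2=\beta_2=\V F-\theta=\int A^2\dd\mu$ and $p(y)\le A(y)$. From $j^2\le1+2j(j-1)$ we get $\|D_xF\|_{[p]}^2\le p+2A(x)^2$, so $\beta_1\le9\int A^2\dd\mu$. Theorem \ref{thm:general} thus gives the bound $12\,\theta^{-1}(1-e^{-\theta})\int A^2\dd\mu$, whereas \eqref{eq:old} contains $(\int A^2\dd\mu)^{1/2}$.
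\end{remark}

\section{A two-sided bound for $U$-statistics}\label{sec:U}

Let $F=f(\eta)$ be as in Theorem \ref{thm:U}. For a set $S$ of $j\in\{1,\dots,k\}$ points write $A(S)=A_j(S)$, where $A_k=h$. Let $\xi$ be a random $k$-set with law $\theta^{-1}h(S)\,\dd S$, independent of $\eta$. The symbol $\sum_S$ denotes summation over the non-empty proper subsets of $\xi$. By symmetry of $h$, for $u\ge0$,
\begin{equation}\label{eq:split}
\theta\,\E\sum_Su(S,\xi\setminus S)=\sum_{j=1}^{k-1}\int_j\int_{k-j}h(S\cup T)\,u(S,T)\,\dd T\,\dd S .
\end{equation}
In particular,
\begin{equation}\label{eq:rho}
\rho(t)=t\theta\,\E\sum_S\min\{1,tA(S)\}.
\end{equation}
Define
\[
Y_S:=\sum_{T\subseteq\eta,\,|T|=k-|S|}h(S\cup T),\qquad Y:=\sum_SY_S .
\]
For fixed $S$, the variable $Y_S$ is increasing in $\eta$ and has mean $A(S)$. Since $f(\eta\cup\xi)=F+1+Y$, the Mecke formula gives the size-bias identity
\begin{equation}\label{eq:bias}
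\E[Fg(F)]=\theta\,\E g(F+1+Y)
\end{equation}
for bounded $g$. Jensen's inequality, applied given $\xi$, and \eqref{eq:rho} show that
\begin{equation}\label{eq:Y}
t\theta\,\E\min\{1,tY\}\le\rho(t).
\end{equation}

For the next two lemmas, fix $t\in(0,1/\sigma]$ with $r:=\rho(t)\le2^{-k-1}$, and set $V:=e^{-t(F-\theta)}$. Note that $t\le1$ and $\theta t^2\le1$. The first lemma follows Janson's argument for lower tails \cite{Jan}.

\begin{lemma}\label{lem:up}
We have $t\theta\,\E[V^2(1-e^{-tY})]\le e^6r$.
\end{lemma}

\begin{proof}
Let $\phi(u)=\log\E e^{-u(F-\theta)}$. For $0\le u\le2t$ we use \eqref{eq:bias}, the Harris--FKG inequality given $\xi$, and \eqref{eq:Y} to obtain
\[
\phi'(u)=\theta-\theta\,\frac{\E e^{-u(F+1+Y)}}{\E e^{-uF}}\le\theta\,\E\big[1-e^{-u(1+Y)}\big]\le\theta u+\frac{2r}{t}.
\]
Hence $\log\E V^2=\phi(2t)\le2\theta t^2+4r\le6$. By Harris--FKG again, $\E[V^2(1-e^{-tY})]\le\E V^2\,\E[1-e^{-tY}]$, and \eqref{eq:Y} finishes the proof.
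\end{proof}

The key step is an inequality in the opposite direction to Harris--FKG.

\begin{lemma}\label{lem:low}
We have $t\theta\,\E[V(1-e^{-tY})]\ge a_kr$, where $a_k=2^{-2k-1}e^{-2^k}$.
\end{lemma}

\begin{proof}
Call a non-empty set $S$ \emph{heavy} if $tA(S)>1$. No $k$-set is heavy. Call a pair $(S,T)$ of disjoint non-empty sets with $|S|+|T|=k$ \emph{good} if $h(S\cup T)=1$ and, for every non-empty $R\subseteq T$, neither $R$ nor $S\cup R$ is heavy. Put
\[
r':=t\theta\,\E\sum_S\min\{1,tA(S)\}\,\ind\{(S,\xi\setminus S)\text{ good}\}.
\]

\emph{Step 1: $r'\ge2^{-k-1}r$.} Call $\xi$ \emph{bad} if it has an inclusion-maximal heavy subset $S$ such that $\xi\setminus S$ contains a heavy set $R$. In that case $S\cup R$ is not heavy. Counting such pairs as in \eqref{eq:split} gives
\begin{align*}
t\theta\,\PP(\xi\text{ bad})&\le\sum_{\substack{i,j\ge1\\ i+j\le k}}\int_i\int_j\ind\{S,R\text{ heavy},\ S\cup R\text{ not heavy}\}\,tA(S\cup R)\,\dd R\,\dd S\\
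&\le\Big(\sum_{j=1}^{k-1}\int_j\ind\{S\text{ heavy}\}\,\dd S\Big)^2\le r^2 .
\end{align*}
Compare the sum defining $r'$ with the sum in \eqref{eq:rho}, which is at most $2^k$. If $\xi$ has no heavy subset, the two sums agree. If $\xi$ has a heavy subset and is not bad, then a maximal heavy subset gives a good pair, so the former sum is at least $1$. Therefore $r'\ge2^{-k}r-r^2\ge2^{-k-1}r$.

\emph{Step 2: the contribution of good pairs.} Fix $S$ with $1\le|S|=j<k$ and $A(S)<\infty$; the last condition holds almost everywhere. Define
\[
w_S(T):=\frac{\ind\{(S,T)\text{ good}\}}{\max\{1,tA(S)\}},\qquad Z_S=Z_S(\eta):=\sum_{T\subseteq\eta,\,|T|=k-j}w_S(T).
\]
Then $Z_S\le Y_S$ and $t\,\E Z_S\le1$. Let $(S,T)$ be good. Sorting the subsets of $\eta\cup T$ by their intersection $R$ with $T$, we find
\begin{align*}
t\,\E[f(\eta\cup T)-\theta]&=\sum_{\emptyset\ne R\subseteq T}tA(R)\le2^{k-1},\\
t\,\E Z_S(\eta\cup T)&\le1+\sum_{\emptyset\ne R\subseteq T}tA(S\cup R)\le2^{k-1}.
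\end{align*}
The Mecke formula and Jensen's inequality now give
\[
\E[VZ_Se^{-tZ_S}]=\int_{k-j}w_S(T)\,\E e^{-t(f(\eta\cup T)-\theta)-tZ_S(\eta\cup T)}\,\dd T\ge e^{-2^k}\int_{k-j}w_S(T)\,\dd T .
\]
Since $1-e^{-z}\ge ze^{-z}$ and $Y\ge Z_S$, we have $1-e^{-tY}\ge2^{-k}\sum_StZ_Se^{-tZ_S}$. Using \eqref{eq:split} twice, we conclude that
\[
t\theta\,\E[V(1-e^{-tY})]\ge2^{-k}e^{-2^k}\,t\sum_{j=1}^{k-1}\int_j\int_{k-j}tA(S)\,w_S(T)\,\dd T\,\dd S=2^{-k}e^{-2^k}r'.
\]
Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:U}]
By \eqref{eq:factors}, the solution of \eqref{eq:stein} satisfies $\|g\|_\infty\le\sqrt2/\sigma$ and $\|\Delta g\|_\infty\le2/\sigma^2$. Hence $|g(F+1)-g(F+1+Y)|\le3\sigma^{-1}\min\{1,Y/\sigma\}$. The upper bound follows from \eqref{eq:bias} and \eqref{eq:Y}.

For the lower bound we insert a test function into the Stein operator, as in \cite{BH}. The function $\rho$ is continuous, vanishes at $0$ and is positive on $(0,\infty)$. So we can choose $t\in(0,1/\sigma]$ with
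\[
r=\rho(t)=\min\{2^{-k-1},\rho(1/\sigma)\}.
\]
Let $\varepsilon=a_k/(4e^6)$ and
\[
G(v)=ve^{-\varepsilon v},\qquad g(i)=G\big(e^{-t(i-1-\theta)}\big),\qquad u(i)=\theta g(i+1)-ig(i).
\]
Then $\E u(\cP(\theta))=0$. Since $G'(v)\ge1-2\varepsilon v$, identity \eqref{eq:bias} and Lemmas \ref{lem:up} and \ref{lem:low} give
\[
\E u(F)=\theta\,\E\big[G(V)-G(Ve^{-tY})\big]\ge\theta\,\E\big[(V-2\varepsilon V^2)(1-e^{-tY})\big]\ge\frac{a_kr}{2t}.
\]
The functions $G(v)$, $|vG'(v)|$ and $|\log v|\,G(v)$ are bounded on $(0,\infty)$ by a constant $K_k$. Writing $u(i)=\theta\Delta g(i)-(i-1-\theta)g(i)-g(i)$, we see that
\[
\|u\|_\infty\le K_k(\theta t+t^{-1}+1)\le3K_k/t .
\]
Therefore $\dTV(F,\cP(\theta))\ge\E u(F)/(2\|u\|_\infty)\ge a_kr/(12K_k)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:limit}}\label{sec:edge}

The edge count is the $U$-statistic with $k=2$, $\mu=\lambda_d\Lambda_d$ and
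\[
h(x,y)=\ind\{\|x-y\|\le\delta_d,\ \|x+y\|\le2\}.
\]
Let $(X,X')$ have law $h\,\dd\mu^2/(2\theta_d)$. A linear change of variables shows that we may take
\begin{equation}\label{eq:XX}
X=M+\tfrac{\delta_d}2U,\qquad X'=M-\tfrac{\delta_d}2U,
\end{equation}
with $M$ and $U$ independent and uniform in $\BB^d$. The law of $X$ is $A\,\dd\mu/(2\theta_d)$, where $A(x)=A_1(x)=\mu(\BB^d_{\delta_d}(x)\cap\BB^d_2(-x))$.

Put $m=\max\{1,\delta_d/2\}$ and $b=\min\{\delta_d/2,2/\delta_d\}$. Then $\delta_d=2m^2b$ and $s=2b/(1+b^2)\in[b,2b]$. The two balls above have radii $2m$ and $2mb$. Thus, with a unit vector $e_1$,
\begin{equation}\label{eq:A}
A(x)=\sqrt{2\theta_d}\,(2b)^{d/2}\,\omega(\|x\|/m),\qquad\omega(r):=\frac{\Lambda_d(\BB^d\cap\BB^d_b(re_1))}{\kappa_db^d}\le1,
\end{equation}
and $R:=\|X\|/m$ has density $d\,r^{d-1}\omega(r)$. Convolutions of log-concave functions are log-concave \cite{Pre}. So $\omega$ is log-concave and, being even, non-increasing on $[0,\infty)$.

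\subsection{The rate of convergence}

For $\nu\in(0,1]$ let
\[
I(\nu):=\int_0^\infty\varphi(r)\,\dd r,\qquad\varphi(r):=d\,r^{d-1}\omega(r)\min\{1,\nu(2b)^{d/2}\omega(r)\}.
\]
With $\sigma=\sqrt{1+\theta_d}$, formula \eqref{eq:A} gives
\begin{equation}\label{eq:rhoI}
\rho(1/\sigma)=\frac{2\theta_d}{\sigma}\,\E\min\{1,A(X)/\sigma\}\asymp\frac{\theta_d}{\sigma}\,I\big(\sqrt{\theta_d}/\sigma\big).
\end{equation}
To estimate $I$, we parametrize radii by $r(t):=\sqrt{1+b^2-2bt}$. We also use an elementary estimate. For fixed $c>0$ and all $z\ge0$,
\begin{equation}\label{eq:laplace}
\sqrt d\int_0^le^{-cd(zv+v^2)}\,\dd v\asymp\frac1{1+z\sqrt d}\qquad\text{if }d^{-1/2}\le l\le\infty,
\end{equation}
with constants depending on $c$. The upper bound holds for all $l\ge0$.

\begin{lemma}\label{lem:lens}
For $0\le t\le3b/4$ we have $r(t)\asymp1$ and
\[
\omega(r(t))\asymp\frac1{1+b\sqrt d}\Big(\frac{1-t^2}{r(t)^2}\Big)^{d/2}.
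\]
\end{lemma}

\begin{proof}
Write $r=r(t)$, so that $1/2\le r^2\le2$. The set $\BB^d\cap\BB^d_b(re_1)$ is the union of two caps with a common base of radius $\varrho=b\sqrt{1-t^2}/r$. The distances from this base to the two centres are $h_1=(1-bt)/r$ and $h_2=b(b-t)/r$, and $h_1\ge h_2>0$. With $z_i=h_i/\varrho$, the $i$-th cap has volume
\[
\kappa_{d-1}\varrho^d\int_0^\infty(1-2z_iv-v^2)_+^{(d-1)/2}\,\dd v\asymp\frac{\kappa_d\varrho^d}{1+z_i\sqrt d}.
\]
Here we used $\kappa_{d-1}\asymp\sqrt d\,\kappa_d$. The upper bound follows from $1-y\le e^{-y}$ and \eqref{eq:laplace}, and the lower bound from restricting to $v\le1/(4\sqrt d+4dz_i)$. Since $z_1\ge z_2=(b-t)/\sqrt{1-t^2}\asymp b$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:I}
Let $\nu\in(0,1]$ be arbitrary, and define $\alpha$ and $\tau$ by \eqref{eq:tau}. Then
\[
I(\nu)\asymp\frac{\alpha(\tau)(1-\tau^2)^{d/2}}{1+\sqrt d\,\min\{\tau,t_*-\tau\}}.
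\]
\end{lemma}

\begin{proof}
We start with some calculus. We have
\[
t_*=\frac{b}{1+b^2+\sqrt{1-b^2+b^4}}\in[b/3,b/2].
\]
Put $\phi_1(t)=\log(1-t^2)$ and $\phi_2=\phi_1+\log q$. Then
\begin{equation}\label{eq:der}
(\log q)'(t)=\frac{s-2t+st^2}{(1-t^2)(1-st)},\qquad\phi_2'(t)=\frac{s-4t+3st^2}{(1-t^2)(1-st)}.
\end{equation}
So $q$ and $\alpha$ increase on $[0,b)$, and $\phi_2'(t_*)=0$. The last identity is equivalent to $q(t_*)=4t_*$. Moreover,
\[
\phi_2''(t)=-\frac2{(1-t)^2}-\frac2{(1+t)^2}+\frac{s^2}{(1-st)^2},\qquad\frac s{1-st}\le\frac1{1-t}.
\]
Hence $-C\le\phi_2''\le-1$ on $[0,3/4]$ with an absolute $C$, and the same holds for $\phi_1''$. In particular, $-\phi_1'(\tau)\asymp\tau$ and $\phi_2'(\tau)\asymp t_*-\tau$.

We distinguish two cases according to an absolute constant $K\ge4$, which is chosen in the first case.

\emph{Case 1: $b\sqrt d\ge K$.} Let $J(t)=(1-t^2)^{d/2}\min\{1,\alpha(t)\}$. Since $2b/r(t)^2=s/(1-st)$, Lemma \ref{lem:lens} shows that on $[0,3b/4]$
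\begin{equation}\label{eq:phiJ}
\nu(2b)^{d/2}\omega(r(t))\asymp\alpha(t),\qquad\varphi(r(t))\asymp\frac{\sqrt d}{b}J(t),\qquad|r'(t)|\asymp b,
\end{equation}
with constants independent of $K$. So the contribution of $[r(3b/4),r(0)]$ to $I(\nu)$ has order
\[
Q:=\sqrt d\int_0^{3b/4}J(t)\,\dd t .
\]

We next show that the remaining radii contribute $O(Q)$. As $\omega$ is non-increasing and $d\,r^{d-1}\omega(r)$ is a probability density, the radii $r>r(0)$ contribute at most $\nu(2b)^{d/2}\omega(r(0))\lesssim\alpha(0)=J(0)$. This is $O(Q)$, because $J\ge J(0)/2$ on $[0,d^{-1/2}]$.

For the small radii, note that $\phi_i'(t_*)\le0$ and $\phi_i''\le-1$ for $i=1,2$, which gives $J(3b/4)\le e^{-db^2/64}J(t_*)$. By \eqref{eq:phiJ} we can fix $K$ so large that $\varphi(r(3b/4))\le\varphi(r(t_*))/2$. The function $\varphi$, extended by zero to $r<0$, is log-concave. With $l=r(t_*)-r(3b/4)$ it follows that $\varphi(r-l)\le\varphi(r)/2$ for all $r\le r(t_*)$. Integrating this inequality yields
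\[
\int_0^{r(3b/4)}\varphi(r)\,\dd r\le\int_{r(3b/4)}^{r(t_*)}\varphi(r)\,\dd r\lesssim Q .
\]
Thus $I(\nu)\asymp Q$.

It remains to evaluate $Q$. On $[0,\tau]$ the function $J$ is a constant multiple of $e^{d\phi_2/2}$. Taylor's formula and \eqref{eq:laplace} give
\begin{equation}\label{eq:left}
\sqrt d\int_0^\tau J(t)\,\dd t\lesssim\frac{J(\tau)}{1+\sqrt d\,(t_*-\tau)},
\end{equation}
with a matching lower bound if $\tau\ge d^{-1/2}$.

If $\tau=t_*$, then $\tau\ge d^{-1/2}$ and $J(t)\le J(\tau)e^{-d(t-\tau)^2/4}$ on $[0,3b/4]$. Hence $Q\asymp J(\tau)$, as claimed.

If $\tau<t_*$, then $\alpha(\tau)=1$, and $J=e^{d\phi_1/2}$ on $[\tau,3b/4]$. This interval has length at least $b/4\ge d^{-1/2}$. By \eqref{eq:laplace}, its contribution to $Q$ has order $J(\tau)/(1+\sqrt d\,\tau)$. When $\tau<d^{-1/2}$ this dominates the right side of \eqref{eq:left} up to a constant. In either event,
\[
Q\asymp\frac{J(\tau)}{1+\sqrt d\,\tau}+\frac{J(\tau)}{1+\sqrt d\,(t_*-\tau)},
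\]
which is the claim.

\emph{Case 2: $b\sqrt d<K$.} Now $(2b)^{d/2}\le(2K/\sqrt d)^{d/2}\lesssim1$, so $I(\nu)\asymp\nu(2b)^{d/2}\,\E\omega(R)$. By \eqref{eq:XX}, $R\le r(0)$ whenever $\langle M,U\rangle\le0$. The Cauchy--Schwarz inequality therefore gives
\[
\frac14\le\Big(\int_0^{r(0)}d\,r^{d-1}\omega(r)\,\dd r\Big)^2\le(1+b^2)^{d/2}\,\E\omega(R)\le e^{K^2/2}\,\E\omega(R).
\]
As $\omega\le1$, we obtain
\begin{equation}\label{eq:small}
I(\nu)\asymp\nu(2b)^{d/2}.
\end{equation}
The right side of the lemma has the same order, because $\tau\le t_*\le b/2$, $s=2b/(1+b^2)$ and $db^2\le K^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Combine Theorem \ref{thm:U} for $k=2$ with \eqref{eq:rhoI} and Lemma \ref{lem:I}.
\end{proof}

Letting $\nu\to0$ in Lemma \ref{lem:I}, so that eventually $\tau=t_*$, we also get
\begin{equation}\label{eq:var}
\V\cE_d-\theta_d=\int A^2\,\dd\mu=(2\theta_d)^{3/2}\lim_{\nu\to0}\frac{I(\nu)}\nu\asymp\theta_d^{3/2}\,\frac{(4t_*(1-t_*^2))^{d/2}}{1+s\sqrt d}.
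\end{equation}
For $\delta_d\in[5/4,16/5]$ we have $s\ge80/89$. Then $0.275\le t_*\le1/3$ and $4t_*(1-t_*^2)>1.01$, which proves the variance claim in Remark \ref{rem:var}.

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Part (a) follows from Theorem \ref{thm:U}, \eqref{eq:rhoI} and \eqref{eq:small}, since $2b=\delta_d$ and $\sqrt{2\theta_d}\,\delta_d^{d/2}=\kappa_d\lambda_d\delta_d^d$.

For (b), the conditions $\delta\notin(\delta_-,\delta_+)$, $s\le16/19$ and $q(t_*)=4t_*\le1$ are equivalent. Under them $\tau=t_*$, and Theorem \ref{thm:rate} gives the first formula.

Otherwise $0<t_0<1/4<t_*$ and $q(t_0)=1$, and \eqref{eq:der} gives $(\log q)'(t_0)=(1-2t_0)/(1-t_0^2)$. For large $d$ we have $\alpha(\tau)=1$, so $d\log q(\tau)=\log d+O(1)$. Hence
\[
\tau=t_0+\frac{1-t_0^2}{1-2t_0}\,\frac{\log d}d+O(1/d),\qquad(1-\tau^2)^{d/2}\asymp d^{-t_0/(1-2t_0)}(1-t_0^2)^{d/2}.
\]
Since $1+\sqrt d\min\{\tau,t_*-\tau\}\asymp\sqrt d$, the second formula follows.
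\end{proof}

\subsection{The limit laws}

Near $\delta_d=2$, part of the mean comes from vertices so close to the origin that they are absent with high probability. We remove them, in the spirit of the degree truncation in \cite{BMM}. The next lemma measures what is left. Put
\[
L=\log\mu\big(\BB^d_{\|X\|}(0)\big),\qquad L'=\log\mu\big(\BB^d_{\|X'\|}(0)\big),\qquad x(z)=x_d-\frac{2z}{s\sqrt d}.
\]

\begin{lemma}\label{lem:radii}
Uniformly in $z\in\RR$,
\[
\big|\PP(L\ge z)-\Phi(x(z))\big|+\big|\PP(\min\{L,L'\}\ge z)-\PP(|N|\le x(z))\big|\lesssim\frac1{s\sqrt d}.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:XX} write $\|M\|=e^{-E_1/d}$ and $\|U\|=e^{-E_2/d}$, and let $T$ be the cosine of the angle between $M$ and $U$. The variables $E_1,E_2,T$ are independent, and $E_1,E_2$ are standard exponential. The variable $T$ is distributed as a coordinate of a uniform point on the unit sphere. By \cite{DF}, the law of $\sqrt d\,T$ is within $O(1/d)$ of that of $N$ in total variation.

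With $a=\delta_d/2$ and $E=E_1+E_2$, set
\[
\zeta=\frac{\|M\|^2+a^2\|U\|^2}{1+a^2},\qquad s'=\frac{s\|M\|\|U\|}{\zeta}.
\]
As $\zeta$ lies between $\|M\|^2$ and $\|U\|^2$, we have $|\log\zeta|\le2E/d$ and $|\log(s'/s)|\le E/d$. The squared norms of $X$ and $X'$ are $(1+a^2)\zeta(1\pm s'T)$, and $\kappa_d\lambda_d(1+a^2)^{d/2}=\sqrt{2\theta_d}\,s^{-d/2}$. Solving for $T$, we find that $L\ge z$ if and only if $-\sqrt d\,T\le w$, and $L'\ge z$ if and only if $\sqrt d\,T\le w$. Here
\[
w=\frac s{s'}\,v\,(1-e^{-y/v}),\qquad v=\frac{\sqrt d}s,\qquad y=x(z)+v\log\zeta .
\]
Since $w$ is independent of $T$ and $\PP(|N|\le x)=(2\Phi(x)-1)_+$, it suffices to show that $\E|\Phi(w)-\Phi(x(z))|\lesssim1/(s\sqrt d)$.

Let $y'=v(1-e^{-y/v})$. First, $|\Phi(w)-\Phi(y')|\le|\log(s/s')|\le E/d$, because $|x\Phi'(x)|\le1$.

Second, $y$ and $y'$ have the same sign. If $|y|\le v$, both have modulus at least $|y|/2$, and they differ by at most $y^2/v$. If $|y|>v$, both have modulus at least $v/2$. In either case $|\Phi(y')-\Phi(y)|\lesssim1/v\le d^{-1/2}$.

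Third, $|\Phi(y)-\Phi(x(z))|\le|y-x(z)|\le2E/(s\sqrt d)$. Adding the three estimates and taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Suppose first that $\theta_d^*\to\theta^*<\infty$. Whenever $\theta_d\ge1$, we have
\begin{equation}\label{eq:star}
\theta_d^*\gtrsim\theta_d\min\Big\{1,\ \frac{\log(2\theta_d)}{\sqrt d}+\sqrt d\,\log\frac1s\Big\}.
\end{equation}
By passing to subsequences, it is enough to treat two cases.

\emph{Case 1: $s\le1/2$ for all $d$.} By \eqref{eq:star}, $\theta_d$ is bounded. Also $\theta_d-\theta_d^*\to0$, because $x_d\to\infty$ along the indices with $\theta_d\ge1/d$. Since $2b=s(1+b^2)\le5/8$, Theorem \ref{thm:U} and \eqref{eq:A} give
\[
\dTV(\cE_d,\cP(\theta_d))\le3\int A^2\,\dd\mu\le3(2\theta_d)^{3/2}(5/8)^{d/2}\to0 .
\]

\emph{Case 2: $s>1/2$ for all $d$.} Now \eqref{eq:star} forces $\varepsilon:=(1+\theta_d)/\sqrt d\to0$. Let $B$ be the centred open ball with $\mu(B)=\varepsilon$, and let $\widetilde\cE_d$ count those edges of $\cE_d$ that have no endpoint in $B$. Then $\PP(\widetilde\cE_d\ne\cE_d)\le\varepsilon$. By Lemma \ref{lem:radii},
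\[
\widetilde\theta_d:=\E\widetilde\cE_d=\theta_d\,\PP(\min\{L,L'\}\ge\log\varepsilon)=\theta_d^*+O\big(\varepsilon(1+|\log\varepsilon|)\big).
\]
Let $x\ne0$ and $u=\mu(\BB^d_{\|x\|}(0))$. The function $A$ is radially non-increasing, and $X$ has law $A\,\dd\mu/(2\theta_d)$. Using Lemma \ref{lem:radii} once more,
\[
(1-e^{-1})\,u\,A(x)\le2\theta_d\,\PP(\log u-1\le L<\log u)\lesssim\frac{\theta_d}{\sqrt d}\le\varepsilon .
\]
Theorem \ref{thm:U}, applied to the kernel $h(x,y)\ind\{x,y\notin B\}$, therefore yields
\[
\dTV\big(\widetilde\cE_d,\cP(\widetilde\theta_d)\big)\le3\int_{B^c}A^2\,\dd\mu\lesssim\varepsilon^2\int_\varepsilon^\infty\frac{\dd u}{u^2}=\varepsilon .
\]
(This is trivial if $\widetilde\theta_d=0$.) In both cases we conclude that $\cE_d\overset D\to\cP(\theta^*)$.

Next suppose that $\theta_d^*\to\infty$, and fix $n\in\NN$. For given $d$ and $\delta_d$, the quantity $\theta_d^*$ is continuous in the intensity and tends to zero with it. So for large $d$ there is $\lambda_d'\le\lambda_d$ at which it equals $n$. By thinning, $\cE_d$ stochastically dominates the edge count at intensity $\lambda_d'$, and the latter converges in distribution to $\cP(n)$. As $n$ is arbitrary, $\cE_d\to\infty$ in probability.

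These arguments apply along any subsequence. Distinct limit points of $(\theta_d^*)$ in $[0,\infty]$ thus lead to distinct limits of $\cE_d$, which proves the converse statements.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
We have $1/s=1+(\delta_d-2)^2/(4\delta_d)$, and $\log(2\theta_d)$ is bounded. Hence $x_d\to c^2/8$, also when $c=\infty$, and Theorem \ref{thm:limit} applies. The last assertion follows by passing to subsequences along which $d^{1/4}|\delta_d-2|$ converges in $[0,\infty]$.
\end{proof}

\end{document}
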